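\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Learning Machines in Which Bayes Estimation\\
Never Loses to Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning machine used in practice seldom contains the true distribution.
The generalization losses of Bayes estimation and maximum likelihood then
differ at order $1/n$, and the sign of the difference usually depends on
the unknown truth. We ask in which machines it does not.
We classify all such analytic machines with two parameters and continuous
data, assuming no symmetry. There are three kinds. In mixture families
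and in products of two mixture families, the two methods always tie.
The third is the Cauchy location-scale family, up to a sufficient
statistic, and there Bayes estimation is never worse and generically better.
In every dimension, the Cauchy family is also the only elliptical
location-scatter family with a fixed sign. In the other direction, a sharp
inequality between Takeuchi's penalty and the Fisher radius shows that
maximum likelihood cannot dominate when the Fisher metric is complete,
although it does dominate in a certain machine with four outcomes.
\end{abstract}

\section{Introduction}

A learning machine $p(x|w)$ can be turned into a predictor in two standard
ways. Bayes estimation averages it over the {\it a posteriori}
distribution, and the maximum likelihood method substitutes one parameter.
If the machine is regular and contains the true distribution, their
generalization losses agree up to order $1/n$, where $n$ is the sample size.

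If the true distribution is nonparametrizable, that is, outside the
machine, they do not agree. Watanabe \cite{W} obtained the losses
at every inverse temperature. Bayes estimation is better when Takeuchi's
penalty $\tr(IJ^{-1})$ \cite{T} exceeds the number $d$ of parameters, and
worse when it is less than $d$. The discussion in \cite{W} ends with a normal
location model in which both cases occur.

The user does not know the true distribution, but does choose the machine.
This suggests the following question.
\begin{quote}
{\it For which learning machines is one of the two methods at least as
good as the other, whatever the true distribution is?}
\end{quote}

Earlier studies compare predictors for a given machine and a given truth.
Komaki \cite{K} showed that the Bayes predictive density leaves the model
in the direction of its mixture mean curvature; see also \cite{OK}.
Shimodaira \cite{Sh} found the difference of order $1/n$ under
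misspecification and related it to that curvature. Fushiki \cite{F}
compared Bayes and bootstrap prediction under misspecification.
We know of no earlier classification of the machines with a fixed sign,
nor of an earlier example in which either method dominates the other.

In this paper we answer the question for all machines with one parameter,
for all analytic machines with two parameters and continuous data, and for
elliptical families of any dimension. In these classes, either the methods
always tie, or each wins for some truth, or the machine is a Cauchy family
and Bayes estimation dominates. We also find an obstruction to the
dominance of maximum likelihood which applies in every dimension.

Section 2 sets up the problem, and Section 3 states four theorems.
Section 4 collects lemmas, whose proofs are postponed to the Appendix.
The theorems are proved in Section 5. Sections 6 and 7 contain the
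discussion and the conclusion.

\section{Background}

\subsection{Bayes learning and maximum likelihood}

Let $X_1,\dots,X_n$ be independent samples from a density $q(x)$, and let
$E_q$ denote the mean under $q$. For a prior $\varphi$ and an inverse
temperature $\beta>0$, let $E_w$ be the mean under the distribution
proportional to $\varphi(w)\prod_i p(X_i|w)^\beta$. The Bayes
generalization loss is
\[
B_g(\beta)=-E_q[\log E_w[p(X|w)]],
\]
and $B_g(\infty)$ is the loss of the maximum likelihood method.
Put $\ell(x,w)=\log p(x|w)$ and
\[
I=E_q[\nabla\ell\,\nabla\ell^T],\qquad J=-E_q[\nabla^2\ell],\qquad
\tau(q,w)=\tr(IJ^{-1}),
\]
where $\nabla$ acts on $w$. Suppose that $-E_q[\ell]$ has a unique
minimizer $w_0$ and that $J>0$ there. Under the usual conditions of regular
asymptotics, Theorem 1 and Section 6 of \cite{W} give
\begin{equation}\label{eq:diff}
E[B_g(\infty)]-E[B_g(\beta)]
=\frac{\tau(q,w_0)-d}{2n\beta}+o\Bigl(\frac1n\Bigr),
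\end{equation}
where $E$ is the mean over the samples. (Some verbal statements in that
section have the opposite sign. We follow its displayed formula and its example.)
Our theorems are exact statements about $\tau$, and
eq.(\ref{eq:diff}) is used only to interpret them.

\subsection{Notations and assumptions}

The sample space $\mathcal X$ is an open subset of ${\bf R}^N$ or a finite
set. The parameter set $W\subset{\bf R}^d$ is open and connected.
We write $\langle\,\cdot\,\rangle$ for the mean under $p(\cdot|w)$, and
${\bf 1}$ for an identity matrix. A coordinate used as a subscript denotes
a partial derivative.

Throughout, $p>0$, the function $\ell$ is $C^\infty$ in $w$, and $\ell$
and its $w$-derivatives are continuous in $(x,w)$. We assume the standard
identities
\begin{equation}\label{eq:bart}
\langle\nabla\ell\rangle=0,\qquad
\langle\nabla\ell\,\nabla\ell^T\rangle=-\langle\nabla^2\ell\rangle=G(w),
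\end{equation}
where the integrals converge absolutely and the Fisher metric $G$ is smooth
and positive definite. A machine is called {\it analytic} if $\mathcal X$
is a connected open subset of ${\bf R}^N$ and $p$ is real analytic on
$\mathcal X\times W$.

For fixed $w$, let $\Lambda$ be the span of the functions
$1,\partial_1\ell,\dots,\partial_d\ell$ of $x$. They are linearly
independent by eq.(\ref{eq:bart}). We write $F\equiv F'$ if
$F-F'\in\Lambda$, allowing complex coefficients for complex functions.
Modulo $\Lambda$, the Hessian $\nabla^2\ell$ transforms as a tensor.

We shall often use the following fact. If finitely many functions of $x$
depend smoothly on $w$ and are linearly independent at one $w$, then they
are independent nearby, and any smooth family in their span has smooth
coefficients. To see this, evaluate at finitely many $x$ and use Cramer's
rule.

\subsection{One-sided machines}

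We call $(q,w)$ a {\it regular pair} if $I$ and $J$ converge absolutely,
$E_q[\nabla\ell]=0$, and $J>0$. At such a pair $\tau$ is independent of
the coordinates. Nondegenerate local minima of the log loss are included,
since they are the relevant points when the prior and the likelihood
maximization are restricted to a part of $W$.

A machine is called
\begin{itemize}
\item {\it neutral} if $\tau=d$ for all regular pairs;
\item {\it Bayes-dominant} if $\tau\ge d$ for all regular pairs and it is
not neutral;
\item {\it ML-dominant} if $\tau\le d$ for all regular pairs and it is
not neutral.
\end{itemize}
In any of these three cases it is called {\it one-sided}.

\section{Main Results}

\subsection{Machines with one or two parameters}

\begin{Theorem}\label{th:1}
A machine with $d=1$ is one-sided if and only if it has the form
$p(x|w)=p_0(x)(1+u(w)f(x))$, and then it is neutral.
An analytic machine with $d=2$ is one-sided if and only if it has one of
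the forms
\begin{align*}
{\rm (a)}\quad p(x|w)&=p_0(x)\,\bigl(1+uf_1(x)+vf_2(x)\bigr),\\
{\rm (b)}\quad p(x|w)&=p_0(x)\,\bigl(1+uf_1(x)\bigr)\bigl(1+vf_2(x)\bigr),\\
{\rm (c)}\quad p(x|w)&=p_0(x)\,\frac{1-|z|^2}{|1-t(x)z|^2}.
\end{align*}
Here $p_0$ is a density, $u,v\in{\bf R}$ and $z\in{\bf C}$ are smooth
functions of $w$ with $|z|<1$, and $t(X)$ is uniform on the unit circle
under $p_0$. The machines {\rm (a)} and {\rm (b)} are neutral.
The machine {\rm (c)} is Bayes-dominant, and at every regular pair
\begin{equation}\label{eq:tau2}
\tau=2\,\frac{1+|\eta|^2}{1-|\eta|^2},\qquad
\eta=E_q\Bigl[\Bigl(\frac{t(X)-\bar z}{1-t(X)z}\Bigr)^2\Bigr].
\end{equation}
\end{Theorem}

\noindent{\bf Remark.}
In (c), the statistic $t=e^{i\vartheta}$ is sufficient and its density is
a Poisson kernel. Equivalently, $\tan(\vartheta/2)$ has a Cauchy
distribution whose location and scale are determined by $z$ \cite{M}.
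Thus the Cauchy family is the only analytic two-parameter machine in which
one method dominates the other.

\subsection{Elliptical machines}

Let $h$ be smooth and positive on $[0,\infty)$, and consider the machine
\begin{equation}\label{eq:ell}
p(x|\mu,\Sigma)=(\det\Sigma)^{-1/2}\,
h\bigl((x-\mu)^T\Sigma^{-1}(x-\mu)\bigr)
\end{equation}
on ${\bf R}^N$, where $\mu\in{\bf R}^N$ and $\Sigma>0$. Here $d=N(N+3)/2$.

\begin{Theorem}\label{th:2}
For every $N\ge1$, the machine {\rm (\ref{eq:ell})} is one-sided if and only
if it is the multivariate Cauchy family, that is,
$h(r)\propto(1+cr)^{-(N+1)/2}$ for some $c>0$.
In this family every density $q$ belongs to exactly one regular pair
$(q,w_0)$, the point $w_0$ is the global minimizer of the log loss, and
\[
\tau(q,w_0)\ge d,
\]
with equality if and only if $I=J$.
\end{Theorem}

No moment condition on $q$ is needed if the log loss is measured relative
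to a fixed member of the family. For the normal family, and for Student's
family with any number of degrees of freedom other than one, each method
wins for some truth.

\subsection{Dominance of maximum likelihood}

The {\it Fisher radius} $R$ of a machine is the supremum of the radii of
the compact closed balls in the Riemannian manifold $(W,G)$.

\begin{Theorem}\label{th:3}
For every machine,
\[
\sup\{\tau(q,w):(q,w)\mbox{ is a regular pair}\}\ \ge\ \frac{2}{\pi}R .
\]
In particular, if the Fisher metric is complete, then $\tau$ is unbounded
and the machine is neither neutral nor ML-dominant.
\end{Theorem}

The constant is sharp, since the Bernoulli machine has $R=\pi/2$ and
$\tau=1$. Completeness holds whenever a group acts transitively on
$(W,G)$ by isometries, as in full location and location-scale families.

Theorems \ref{th:1} and \ref{th:3} might suggest that no ML-dominant
machine exists. The last theorem shows that the hypotheses on the sample
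space and on completeness cannot simply be dropped.

\begin{Theorem}\label{th:4}
There is a machine with four outcomes and two parameters, real analytic in
$w$, such that $\tau(q,w)<2$ for every regular pair with $q\ne p(\cdot|w)$.
\end{Theorem}

\section{Preparation of Proof}

\subsection{True distributions near the machine}

Small perturbations of $p(\cdot|w)$ give two necessary conditions.

\begin{Lemma}\label{le:1}
A one-sided machine has the following properties at every $w$.\\
{\rm (i)} $\tr(G^{-1}\nabla^2p)/p\equiv0$.\\
{\rm (ii)} If $d=2$, the entries of the $G$-traceless parts of
$\nabla\ell\,\nabla\ell^T$ and $\nabla^2\ell$ together span a space of
dimension at most two modulo $\Lambda$.
\end{Lemma}

Part (i) says that the mixture mean curvature vanishes. It is the first
order effect already visible in \cite{K,Sh}. Part (ii) comes from the
second order, and makes the differential equations for $\ell$
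overdetermined. We also need the familiar description of mixture families.

\begin{Lemma}\label{le:2}
If $\nabla^2p/p\equiv0$ entrywise on a connected open set of parameters,
then $p(x|w)=p_0(x)(1+\sum_{j=1}^du_j(w)f_j(x))$ on that set, where
$1,f_1,\dots,f_d$ are linearly independent.
\end{Lemma}

\subsection{Relations among the scores}

\begin{Lemma}\label{le:3}
For an analytic machine with $d=2$, fix $w$. The ideal of complex
polynomials $P$ such that $P(\nabla\ell(x,w))=0$ for all $x$ is either zero
or generated by one real polynomial, which has degree at least two and is
irreducible over ${\bf C}$.
\end{Lemma}

\begin{Lemma}\label{le:4}
Assume that $\tau\le C<\infty$ for all regular pairs. For $w\in W$ and
$v\in{\bf R}^d$, let $S(w,v)$ be the set of $\Gamma\in{\bf R}^d$ such that
\begin{equation}\label{eq:S}
v^T\nabla^2\ell\,v+\frac1C(v\cdot\nabla\ell)^2+\Gamma\cdot\nabla\ell\le0
\qquad\mbox{for all }x.
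\end{equation}
Then $S(w,v)$ is nonempty and convex, and $S$ has a closed graph.
For $w$ in any compact subset of $W$, all $\Gamma\in S(w,v)$ satisfy
$|\Gamma|\le K|v|^2$, where $K$ depends only on that subset.
\end{Lemma}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:1}}

We have $I-J=E_q[\nabla^2p/p]$, so every mixture family is neutral.
With Lemmas \ref{le:1}(i) and \ref{le:2}, this settles $d=1$.
Now let $d=2$.

\medskip\noindent{\bf Sufficiency.}
Since $G>0$, the pair $(u,v)$, or $z$, is a local coordinate. The machine
(a) is a mixture family. In (b), $J=\operatorname{diag}(I_{11},I_{22})$,
so $\tau=2$.

In (c), put $T=(t-\bar z)/(1-tz)$ and $g=(1-|z|^2)^{-2}$. Then $|T|=1$ and
\[
\ell_z=\sqrt g\,T,\qquad \ell_{z\bar z}=-g,\qquad
\ell_{zz}=\ell_z^2+(\log g)_z\,\ell_z .
\]
At a regular pair $E_q[T]=0$. Hence, as quadratic forms in a displacement
$\zeta\in{\bf C}$,
\[
I=2g\bigl(|\zeta|^2+\re(\eta\zeta^2)\bigr),\qquad
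J=2g\bigl(|\zeta|^2-\re(\eta\zeta^2)\bigr).
\]
The eigenvalues of $IJ^{-1}$ are $(1+|\eta|)/(1-|\eta|)$ and its reciprocal,
which gives eq.(\ref{eq:tau2}). Under $p(\cdot|w)$ the variable $T$ is
uniform on the circle. So $q=p\,(1+\frac12\re T^2)$ gives a regular pair
with $\eta=1/4$, and (c) is not neutral.

\medskip\noindent{\bf Necessity.}
Assume that the machine is one-sided. We first obtain one of the three
forms on some open subset of $W$, which we shrink freely.

Choose an isothermal coordinate $z$ for $G$ and put $s=\ell_z$. Then
\[
\langle s\rangle=\langle s^2\rangle=\langle s_z\rangle=0,\qquad
g:=\langle|s|^2\rangle=-\langle s_{\bar z}\rangle>0 .
\]
The traceless parts in Lemma \ref{le:1}(ii) are represented by $s^2$ and
$s_z$, and Lemma \ref{le:1}(i) reads
\begin{equation}\label{eq:harm}
s_{\bar z}=\bar s_z\equiv-s\bar s .
\end{equation}
For a smooth function $\theta$ of $w$ with $|\theta|=1$, the vector fields
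\[
U=\theta\partial_z+\bar\theta\partial_{\bar z},\qquad
V=i\theta\partial_z-i\bar\theta\partial_{\bar z}
\]
are $G$-orthogonal. Their local first integrals give coordinates $(u,v)$
with $\partial_u$ parallel to $U$ and $\partial_v$ parallel to $V$.
We call these coordinates {\it adapted to} $\theta$. In them $G$ is diagonal.

\medskip\noindent
{\bf Case 1: $1,s,\bar s,s^2,\bar s^2$ are linearly dependent on the
whole chart.}
By Lemma \ref{le:3}, the relation is unique up to a factor, can be taken
real, and is irreducible. By uniqueness it depends smoothly on $w$ locally.
We can write it as $\im(\theta^2s^2)\equiv0$, that is,
$(U\ell)(V\ell)\equiv0$. In adapted coordinates it becomes
\[
yr=C,\qquad y=\ell_u-A,\quad r=\ell_v-B,
\]
with smooth real functions $A,B,C$ of $w$. Irreducibility gives $C\ne0$.
Thus $\Lambda$ is spanned by $1,y,y^{-1}$. The function $y$ is nonconstant
on the connected set $\mathcal X$, so it takes infinitely many values, and
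rational identities in $y$ hold formally.

Put $m=\ell_{uv}$. Differentiating $y=C/r$ in $u$ and $r=C/y$ in $v$ gives
\begin{equation}\label{eq:hyp}
\ell_{uu}\equiv\frac{B_u-m}{C}\,y^2,\qquad
\ell_{vv}\equiv\frac{A_v-m}{C}\,r^2 .
\end{equation}
Write $G^{-1}=\operatorname{diag}(\gamma_1,\gamma_2)$ and
$D_\pm=\gamma_1y^2\pm\gamma_2r^2$. Since $\ell_u^2\equiv y^2$ and
$\ell_v^2\equiv r^2$, Lemma \ref{le:1}(i) gives
\begin{equation}\label{eq:Dm}
D_+\,m\equiv\gamma_1(C+B_u)y^2+\gamma_2(C+A_v)r^2 .
\end{equation}
So, for fixed $w$, $m$ is a rational function of $y$. It is finite at $0$
and $\infty$, and can have poles only at the complex zeros of $D_+$.

We show that it has no poles. By Lemma \ref{le:1}(ii), the three functions
\[
m,\qquad \gamma_1\ell_{uu}-\gamma_2\ell_{vv},\qquad D_-
\]
satisfy a nontrivial real linear relation modulo $\Lambda$.
As $D_-\notin\Lambda$, the relation involves at least one of the first two.
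By eq.(\ref{eq:hyp}), there is therefore a real pair
$(\lambda_1,\lambda_2)\ne(0,0)$ such that $(\lambda_1+\lambda_2D_-)m$ is a
Laurent polynomial in $y$. At a zero of $D_+$ we have
$y^4=-\gamma_2C^2/\gamma_1<0$, so $D_-=2\gamma_1y^2$ is nonzero and purely
imaginary. Hence $\lambda_1+\lambda_2D_-\ne0$ there, and $m$ is finite.

It follows that $m$ does not depend on $x$. Its mean is $-G_{12}=0$, so
$m=0$. Now eq.(\ref{eq:Dm}) gives $B_u=A_v=-C$, and eq.(\ref{eq:hyp}) gives
$p_{uu}/p\equiv p_{vv}/p\equiv0$. Also $p_{uv}/p=\ell_u\ell_v\equiv0$.
Lemma \ref{le:2} yields the form (a).

\medskip\noindent
{\bf Case 2: $1,s,\bar s,s^2,\bar s^2$ are linearly independent at some
point.}
They are then independent on an open set. By Lemma \ref{le:1}(ii),
\begin{equation}\label{eq:sz}
s_z=as^2+b\bar s^2+cs+e\bar s
\end{equation}
with smooth coefficients. There is no constant term because all the other
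terms have mean zero. Subtract the $z$-derivative of eq.(\ref{eq:harm}) from
the $\bar z$-derivative of eq.(\ref{eq:sz}), and eliminate the derivatives of
$s$ and $\bar s$ by the same equations. The result is a polynomial relation
$P(s,\bar s)=0$ of degree at most three. Its cubic part is
\begin{align*}
&-2as^2\bar s+2b\bar s(\bar a\bar s^2+\bar bs^2)
+(as^2+b\bar s^2)\bar s-s^2\bar s
=\bar s\,(\alpha_1s^2+\alpha_2\bar s^2),\\
&\qquad\alpha_1=2|b|^2-a-1,\qquad \alpha_2=b(2\bar a+1).
\end{align*}
The solutions of $\alpha_1=\alpha_2=0$ are $(a,|b|)=(-1,0)$ and
$(-\frac12,\frac12)$. By continuity, one of the next three cases holds on
an open set.

\medskip\noindent{\bf Case 2a: $a=-1$ and $b=0$.}
Then $p_{zz}/p=s_z+s^2\equiv0$. With eq.(\ref{eq:harm}),
Lemma \ref{le:2} yields (a).

\medskip\noindent{\bf Case 2b: $a=-1/2$ and $|b|=1/2$.}
Choose $\theta$ with $\theta^4=-1/(2b)$. Then
$\theta^2s_z\equiv-\re(\theta^2s^2)$, which with eq.(\ref{eq:harm}) gives
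\[
UU\ell\equiv-(U\ell)^2,\qquad UV\ell\equiv0,\qquad
VV\ell\equiv-(V\ell)^2 .
\]
In adapted coordinates, by eq.(\ref{eq:bart}),
\begin{align*}
\ell_{uu}&=-\ell_u^2+a_1\ell_u+a_2\ell_v,\\
\ell_{uv}&=b_1\ell_u+b_2\ell_v,\\
\ell_{vv}&=-\ell_v^2+c_1\ell_u+c_2\ell_v .
\end{align*}
Computing $\ell_{uuv}$ in two ways shows that
$b_1\ell_u^2+2b_2\ell_u\ell_v+a_2\ell_v^2$ equals a linear form in the
scores. This quadratic form thus has mean zero, so it is a combination of
$s^2$ and $\bar s^2$. By the independence assumed in Case 2, it is zero.
Hence $b_1=b_2=a_2=0$, and by symmetry $c_1=0$. We obtain
\[
\ell_{uv}=0,\qquad p_{uu}=a_1p_u,\qquad p_{vv}=c_2p_v .
\]
Center the coordinates at a point of the open set and put $p_0=p(\cdot|0,0)$.
The first equation gives $p(x|u,v)\,p_0(x)=p(x|u,0)\,p(x|0,v)$.
The other two show that both factors are one-parameter mixture families.
After reparametrizing $u$ and $v$ this is (b), with $f_1=\ell_u$ and
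$f_2=\ell_v$ taken at the origin. The functions $1,f_1,f_2,f_1f_2$ are
independent by the assumption of Case 2.

\medskip\noindent{\bf Case 2c: $(\alpha_1,\alpha_2)\ne(0,0)$.}
First we show that the scores lie on a circle.
The real generator $F$ in Lemma \ref{le:3} divides $P$, so its leading
homogeneous part $F_*$ divides $\bar s(\alpha_1s^2+\alpha_2\bar s^2)$.
If $\bar s$ did not divide $F_*$, then $F_*$ would be proportional to
$\alpha_1s^2+\alpha_2\bar s^2$, contrary to Case 2. So $\bar s$ divides
$F_*$, and so does $s$ because $F$ is real. This forces $\alpha_2=0$.
Since no nonzero multiple of $s^2\bar s$ is real, $F_*\propto s\bar s$. Thus
\[
|s-\gamma|^2=\rho
\]
for smooth functions $\gamma\in{\bf C}$ and $\rho>0$ of $w$.

Next we simplify the equations. As $s\bar s\in\Lambda$, eq.(\ref{eq:harm})
becomes $s_{\bar z}=-g+\bar ks+k\bar s$ for a smooth $k$.
Put $\sigma=s-\gamma$. Differentiating $\sigma=\rho/\bar\sigma$ gives
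\[
s_z-\gamma_z=(\log\rho)_z\,\sigma
-\rho^{-1}\sigma^2\bigl(-g+\bar ks+k\bar s-\partial_z\bar\gamma\bigr).
\]
Substitute eq.(\ref{eq:sz}), $s=\gamma+\sigma$, and
$\bar s=\bar\gamma+\rho/\sigma$. Since $\sigma$ takes infinitely many
values, we may compare the coefficients of $\sigma^3,\sigma^{-2},\sigma^{-1}$.
They give $k=b=e=0$. Hence
\[
s_{\bar z}=-g,\qquad s_z=as^2+cs,
\]
and $a\ne-1$ because $\alpha_1\ne0$. Equating the mixed derivatives again,
\[
-g_z=a_{\bar z}s^2+(c_{\bar z}-2ag)s-cg .
\]
So $a_{\bar z}=0$, $c=(\log g)_z$, and $(\log g)_{z\bar z}=2ag$.
Thus $a$ is holomorphic and real, hence constant, and the metric $g|dz|^2$
has constant curvature $-4a$.

Now we integrate. A metric of this curvature has a holomorphic local
coordinate, centered at any chosen point, in which $g=(1-a|z|^2)^{-2}$.
The equations $s_{\bar z}=-g$ and $s_z-(\log g)_zs=as^2$ keep their form
under holomorphic changes of coordinate. They say that
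$\psi=s+\bar z/(1-a|z|^2)$ is holomorphic and $\psi_z=a\psi^2$.
Put $t(x)=s(x,0)$, which is bounded because it lies on a circle.
Then $\psi=t/(1-atz)$, and for small $z$
\begin{equation}\label{eq:phi}
\frac{p(x|z)}{p_0(x)}=\frac{|\phi(t(x)z)|^2}{\phi(|z|^2)},\qquad
\phi(\zeta)=(1-a\zeta)^{-1/a}=1+\zeta+\frac{1+a}{2}\zeta^2+\cdots,
\end{equation}
where $p_0=p(\cdot|0)$, and $\phi(\zeta)=\exp\zeta$ if $a=0$.

Finally, normalization determines $a$. With means taken under $p_0$,
\begin{equation}\label{eq:norm}
\langle|\phi(tz)|^2\rangle=\phi(|z|^2).
\end{equation}
Since $a\ne-1$, the coefficients of $z\bar z$, $z^2$, $z^2\bar z$, and
$z^2\bar z^2$ give
\[
\langle|t|^2\rangle=1,\qquad\langle t^2\rangle=\langle t^2\bar t\rangle=0,
\qquad\langle|t|^4\rangle=\frac2{1+a}.
\]
The circle at $z=0$ is therefore $|t|^2=1+\bar\gamma t+\gamma\bar t$.
Multiplying by $t$ and averaging gives $\gamma=0$. So $|t|=1$ and $a=1$.
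The coefficient of $z^j$ in eq.(\ref{eq:norm}) now gives
$\langle t^j\rangle=0$ for all $j\ge1$. Thus $t$ is uniform, and
eq.(\ref{eq:phi}) is (c).

\medskip\noindent{\bf Extension to $W$.}
On an open set, we have found an expansion in linearly independent
functions of $x$ of one of the following types:
\[
\frac p{p_0}=1+uf_1+vf_2,\qquad
\frac p{p_0}=1+uf_1+vf_2+uvf_1f_2,\qquad
\frac{p_0}p=\alpha-\re(\zeta t).
\]
In the last one, $\alpha=(1+|z|^2)/(1-|z|^2)$ and $\zeta=2z/(1-|z|^2)$, so
that $\alpha^2-|\zeta|^2=1$. Evaluation at finitely many $x$ extends the
coefficients to analytic functions on $W$. Since $W$ is connected, the
expansions and the algebraic relations among their coefficients hold on
all of $W$. In the last type $\alpha\ge1$ persists by continuity, and
$z=\zeta/(1+\alpha)$ gives (c) on $W$. This completes the proof.

\subsection{Proof of Theorem \ref{th:2}}

{\bf Necessity.}
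We apply Lemma \ref{le:1}(i) at $(\mu,\Sigma)=(0,{\bf 1})$. Write
$\Sigma=e^{2A}$ and $A=A_0+\alpha{\bf 1}$, with $A_0$ symmetric and
traceless. By orthogonal invariance the Fisher form is
\[
g_1|\mu|^2+g_2\tr(A_0^2)+g_3\alpha^2,\qquad g_j>0.
\]
If $N=1$, all terms containing $g_2$ are omitted. Put $r=|x|^2$.
The first and second derivatives of $p$ in the direction $A$ are
$-\dv(Ax\,h)$ and $\dv(Ax\dv(Ax\,h))$, where $\dv$ acts on $x$, and
\[
\dv(Ax\,h)=(\tr A)h+2(x^TAx)h' .
\]
For an orthonormal basis $\{A_j\}$ of the traceless symmetric matrices,
$\sum_j(x^TA_jx)A_jx=(1-1/N)\,rx$. Consequently
\[
\tr(G^{-1}\nabla^2p)
=\dv\Bigl(x\Bigl\{2\Bigl(\frac1{g_1}+\kappa r\Bigr)h'+\frac N{g_3}h\Bigr\}\Bigr),
\qquad\kappa=\frac{1-1/N}{g_2}+\frac1{g_3}.
\]
This radial function has integral zero, so by Lemma \ref{le:1}(i) it is a
combination of the first derivatives of $p$. Averaging over the orthogonal
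group shows that it is a multiple of $\dv(xh)$. A smooth radial vector
field with zero divergence vanishes. Hence $(1+g_1\kappa r)h'$ is a
multiple of $h$, and
\begin{equation}\label{eq:student}
h(r)\propto(1+g_1\kappa r)^{-m}.
\end{equation}
Integrability gives $m=(N+\delta)/2$ with $\delta>0$.

Rescaling $h$ does not change the family, so we may assume
$h\propto(1+r)^{-m}$. For this $h$, eq.(\ref{eq:student}) requires
$g_1\kappa=1$. The variable $r/(1+r)$ has the beta distribution with
parameters $(N/2,\delta/2)$, and is independent of the uniform direction
$\omega=x/|x|$. The scores for $\mu$, $A_0$, and $\alpha$ are
\[
\frac{2mx}{1+r},\qquad\frac{2m\,x^TA_0x}{1+r},\qquad\frac{2mr}{1+r}-N .
\]
Using $\langle(\omega^TA_0\omega)^2\rangle=2\tr(A_0^2)/(N(N+2))$, we find
\[
g_1=\frac{m\delta}{m+1},\qquad g_2=\frac{2m}{m+1},\qquad
g_3=\frac{N\delta}{m+1}.
\]
So $g_1\kappa=(\delta+1)/2$, and $\delta=1$.

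\medskip\noindent{\bf Sufficiency.}
We use the known description of the Cauchy family by matrices
\cite{AMR,Se}. Put $k=N+1$ and $\tilde x=(x,1)/|(x,1)|$. Relative to the
standard Cauchy density, the members of the family are
$(\tilde x^TM\tilde x)^{-k/2}$ with $M>0$ and $\det M=1$. Around $M_0$, use
the coordinate $M=M_0^{1/2}e^{-A}M_0^{1/2}$, where $A$ is a traceless
symmetric $k\times k$ matrix. Let $y$ be the unit vector in the direction of
$M_0^{1/2}\tilde x$. Then
\begin{equation}\label{eq:exp}
\ell(x,M)-\ell(x,M_0)=\frac k2\,y^TAy
-\frac k4\bigl\{y^TA^2y-(y^TAy)^2\bigr\}+O(|A|^3)
\end{equation}
uniformly in $x$.

Existence and uniqueness of the minimizer are known \cite{AMR}; here is a
short argument. If $A\ne0$, then $y$ is almost surely not an eigenvector
of $A$. So the loss is strictly convex along the curves
$\theta\mapsto M_0^{1/2}e^{-\theta A}M_0^{1/2}$, and any two matrices are
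joined by such a curve. Since hyperplanes have probability zero,
compactness gives $\epsilon\in(0,1)$ such that $|\tilde x\cdot e|<\epsilon$
has probability at most $1/(2k)$ for every unit vector $e$. If
$\lambda\ge1$ is the largest eigenvalue of $M$, the smallest is at least
$\lambda^{1-k}$. Taking for $e$ a top eigenvector, we get
\[
E_q[\log\tilde x^TM\tilde x]\ge\tfrac12\log\lambda+2\log\epsilon .
\]
Thus the loss attains its minimum, the minimizer $M_0$ is the only critical
point, and $J>0$ there.

At $M_0$, eq.(\ref{eq:exp}) gives $E_q[yy^T]={\bf 1}/k$. Let $K$ be the
symmetric operator on traceless symmetric matrices whose quadratic form is
$kE_q[(y^TAy)^2]$. Then
\[
I=\frac k4K,\qquad J=\frac12({\bf 1}-K),\qquad
\tr K=kE_q\bigl[\tr\{(yy^T-{\bf 1}/k)^2\}\bigr]=k-1 .
\]
The eigenvalues $\kappa_j$ of $K$ lie in $[0,1)$. As $d=(k-1)(k+2)/2$, their
average is $2/(k+2)$ for every $q$. By Jensen's inequality,
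\[
\tau=\frac k2\sum_{j=1}^d\frac{\kappa_j}{1-\kappa_j}
\ \ge\ \frac{kd}2\cdot\frac{2/(k+2)}{1-2/(k+2)}=d .
\]
Equality holds exactly when all $\kappa_j$ equal $2/(k+2)$, which is
equivalent to $I=J$. The machine is not neutral: if $q$ is invariant under
signed permutations of the coordinates of $y$, taken modulo $y\mapsto-y$,
and concentrates near the coordinate axes, then $\max_j\kappa_j$ is close
to $1$. This completes the proof.

\medskip\noindent{\bf Remark.}
An operator of fixed trace is compared with its complement in a similar way
in the barycenter method \cite{DE,BCG}, where determinants are used
instead of traces.

\subsection{Proof of Theorem \ref{th:3}}

Suppose that $\tau\le C<\infty$, and fix $w_1\in W$. We show that the closed
ball of radius $\pi C/2$ about $w_1$ is not compact.

A differential inclusion whose right side is upper semicontinuous, with
nonempty compact convex values, has a local absolutely continuous solution
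through every initial point \cite[Chapter 2, Section 1]{AC}.
By Lemma \ref{le:4} this applies to
\[
\ddot w\in S(w,\dot w),\qquad w(0)=w_1,\quad\dot w(0)\ne0,
\]
viewed as a first order inclusion for $(w,\dot w)$. Take a maximal solution
$w(t)$, defined on $(t_-,t_+)$. By eq.(\ref{eq:S}), for every $x$ we have
$\ddot\ell+\dot\ell^2/C\le0$ for almost all $t$. So $p(x|w(t))^{1/C}$ is a
positive concave function of $t$, which implies
\[
-\frac C{t_+-t}\le\dot\ell\le\frac C{t-t_-},
\]
with $C/\infty=0$. Multiply the two nonnegative differences and average, as
in the Bhatia--Davis inequality \cite{BD}. Since $\langle\dot\ell\rangle=0$,
\[
\dot w^TG\dot w=\langle\dot\ell^2\rangle\le\frac{C^2}{(t-t_-)(t_+-t)} .
\]
The left side is positive at $t=0$, so both $t_\pm$ are finite. Integrating
the square root shows that the curve has Fisher length at most $\pi C$.
One of its halves, say $t\ge0$, has length at most $\pi C/2$.

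If the ball were compact, this half would have finite Euclidean length and
would satisfy $|\ddot w|\le K|\dot w|^2$. Gronwall's inequality gives
$|\dot w(t)|\le|\dot w(0)|\exp(K\int_0^t|\dot w|)$, so $\dot w$ and
$\ddot w$ would be bounded. Then $(w,\dot w)$ would have a limit in
$W\times{\bf R}^d$ at $t_+$, and the solution could be extended. This
contradicts maximality. Hence $R\le\pi C/2$. If $G$ is complete, then
$R=\infty$ by the Hopf--Rinow theorem, so no finite $C$ exists.

\medskip\noindent{\bf Remark.}
Concavity of a power of the likelihood is the exp-concavity of online
prediction. Its close relative, mixability, is expressed by a ratio of
curvatures in \cite{ERW}.

\subsection{Proof of Theorem \ref{th:4}}

For a function $f$ of $w=(u,v)$, consider
\[
p(\cdot|w)=\tfrac14\,(1+u+f,\ 1-u+f,\ 1+v-f,\ 1-v-f).
\]
The matrix $G$ is an analytic function of $(u,v,f,f_u,f_v)$ near zero, where
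it equals $\frac12{\bf 1}$. By the Cauchy--Kovalevskaya theorem, there is an
analytic $f$ near the origin with
\[
\tr(G^{-1}\nabla^2f)=0,\qquad f(u,0)=u^2/8,\qquad f_v(u,0)=0 .
\]
It satisfies $\nabla^2f(0)=\operatorname{diag}(\frac14,-\frac14)$.

The orthogonal complement of $\Lambda$ under $p(\cdot|w)$ is a line. It is
spanned by a function $\xi_w$ which is continuous in $w$, with
$\xi_0=(1,1,-1,-1)$. Every regular pair has $q=p\,(1+\epsilon\xi_w)$ for
some $\epsilon$. Put $Q=\langle\xi_w\nabla^2p/p\rangle$ and
$H=\langle\xi_w\nabla^2\ell\rangle$, so that $I-J=\epsilon Q$ and
$J=G-\epsilon H$. The matrix $Q$ is a multiple of $\nabla^2f$, so
$\tr(Q\adj G)=0$. The adjugate is linear on $2\times2$ matrices, hence
\[
(\tau-2)\det J=-\epsilon^2\tr(Q\adj H)
\]
exactly. At the origin $Q=-H=\operatorname{diag}(\frac14,-\frac14)$ and
$\tr(Q\adj H)=1/8$. Take for $W$ a small disc on which this trace stays
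positive. Then $\tau<2$ whenever $\epsilon\ne0$.

\section{Discussion}

We comment on the results from three sides.

The first concerns common machines. If Lemma \ref{le:1}(i) fails at $w$,
its proof shows that each method wins for some truths arbitrarily close to
$p(\cdot|w)$. This happens in every regression $y=f(x,w)+\mbox{noise}$ with
standard normal noise, including a neural network at a nonsingular
parameter. Indeed, the scores are linear in $y$, while
$\tr(G^{-1}\nabla^2p)/p$ contains the term $y^2\,\nabla f^TG^{-1}\nabla f$.
In an exponential family with natural parameters, $\nabla^2\ell=-G$, so
Lemma \ref{le:1}(i) already implies $\tau=d$. Neither method can dominate
in such a family.

The second concerns the Cauchy family. It is usually chosen for its heavy
tails, but Theorem \ref{th:2} is not a consequence of heavy tails: the
property is lost when the degrees of freedom are lowered as well as when
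they are raised. By eq.(\ref{eq:diff}), the coefficient of $1/n$ in its
generalization loss is nonincreasing in $1/\beta$ for every truth. The
eigenvalue argument also applies to an empirical distribution. Hence the
empirical TIC penalty is at least the AIC penalty $d$ for every sample whose
likelihood has a nondegenerate maximum.

The third concerns the limits of the results. All comparisons are made at
order $1/n$ for a fixed truth. When $\tau=d$, higher order terms decide,
and they depend on the prior \cite{K}. Also, we have not classified all
one-sided machines with $d\ge3$. In particular, we do not know whether an
analytic machine with continuous data can be ML-dominant in higher
dimension. By Theorem \ref{th:3}, its Fisher radius would be at most $\pi d/2$.

\section{Conclusion}

Whether Bayes estimation or maximum likelihood generalizes better in a
nonparametrizable and regular case can be independent of the true
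distribution, but only for special machines. Among analytic machines with
at most two parameters, and among elliptical machines of any dimension,
one method dominates only in the Cauchy family, and that method is Bayes
estimation. Maximum likelihood can dominate in a discrete machine, but never
in a machine whose Fisher metric is complete.

\section{Appendix}

\subsection{Proof of Lemma \ref{le:1}}

Fix $w$ and choose coordinates with $G(w)={\bf 1}$. Let $\Xi$ be the space
of bounded measurable functions $\xi$ with compact support such that
$\langle\xi\rangle=0$ and $\langle\xi\nabla\ell\rangle=0$.
A linear functional which vanishes on the common kernel of finitely many
others is a combination of them. Therefore a continuous function $F$
satisfies $\langle\xi F\rangle=0$ for all $\xi\in\Xi$ if and only if
$F\in\Lambda$.

For $\xi\in\Xi$ and small $\epsilon$ of either sign,
$q=p\,(1+\epsilon\xi)$ and $w$ form a regular pair. With
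$Q=\langle\xi\nabla^2p/p\rangle$ and $H=\langle\xi\nabla^2\ell\rangle$,
we have $I-J=\epsilon Q$ and $J={\bf 1}-\epsilon H$. So
\[
\tau-d=\epsilon\tr Q+\epsilon^2\tr(QH)+O(\epsilon^3).
\]
One-sidedness forces $\tr Q=0$ for all $\xi$, which is (i).

It also forces $\tr(QH)=\tr(QH^\circ)$ to be semidefinite on $\Xi$, where
$H^\circ$ is the traceless part of $H$. If $d=2$, the pairs of traceless
symmetric matrices form a four-dimensional space, on which this quadratic
form has signature $(2,2)$. A subspace on which it is semidefinite meets a
definite plane of the opposite sign only at zero, so has dimension at most
two. Thus $\xi\mapsto(Q,H^\circ)$ has rank at most two. By the first
paragraph and $\nabla^2p/p=\nabla^2\ell+\nabla\ell\,\nabla\ell^T$, this rank
is the dimension in (ii).

\subsection{Proof of Lemma \ref{le:2}}

Since $\langle\nabla^2p/p\rangle=0$, we have
$\partial_i\partial_jp=\sum_k\Gamma_{ij}^k(w)\partial_kp$ with smooth
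coefficients independent of $x$. Along a path from a fixed point $w_1$, this
is a linear differential equation for $\nabla p$. Hence $\nabla p(x|w)$ is
obtained from $\nabla p(x|w_1)$ by a matrix independent of $x$. Integrating
along the path gives the claim, with $p_0=p(\cdot|w_1)$ and
$f_j=\partial_j\ell(\cdot,w_1)$.

\subsection{Proof of Lemma \ref{le:3}}

The complex-valued real analytic functions on the connected set $\mathcal X$
form an integral domain, so the ideal is prime. By eq.(\ref{eq:bart}) it
contains no nonzero polynomial of degree at most one, so it is not maximal.
A nonzero, nonmaximal prime ideal of ${\bf C}[y_1,y_2]$ is generated by an
irreducible polynomial. The ideal is invariant under conjugation of
coefficients, so a constant multiple of the generator is real.

\subsection{Proof of Lemma \ref{le:4}}

Fix $w$, and let $\mathcal Q$ be the set of densities $q$ with $q/p$ bounded.
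We first show that $I\le CJ$ whenever $q\in\mathcal Q$ and
$E_q[\nabla\ell]=0$. Let $I_\theta,J_\theta$ be the matrices of
$(1-\theta)p+\theta q$. We have $J_0=G>0$, and as long as $J_\theta>0$ the
bound $\tau\le C$ gives
\[
CJ_\theta\ge I_\theta\ge(1-\theta)G .
\]
So $J_\theta$ cannot become singular at any $\theta<1$, and the claim
follows as $\theta\to1$.

Put $F=v^T\nabla^2\ell\,v+(v\cdot\nabla\ell)^2/C$ and
\[
\Psi(y)=\sup\{E_q[F]:q\in\mathcal Q,\ E_q[\nabla\ell]=y\}.
\]
This function is concave. Its domain contains a neighborhood of $0$, as one
sees from bounded perturbations of $p$ and the independence of
$1,\partial_1\ell,\dots,\partial_d\ell$. By the claim,
$-\infty<\Psi(0)\le0$. Hence $\Psi$ has a supergradient $-\Gamma$ at $0$,
and $E_q[F+\Gamma\cdot\nabla\ell]\le0$ for all $q\in\mathcal Q$.
By continuity in $x$, this is eq.(\ref{eq:S}). Convexity of $S(w,v)$ and
closedness of the graph are immediate from eq.(\ref{eq:S}).

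For the bound, note that $\Gamma\cdot\nabla\ell\le0$ for all $x$ implies
$\Gamma=0$, because $\langle\nabla\ell\rangle=0$ and $G>0$. In particular
$S(w,0)=\{0\}$. By homogeneity it suffices to treat $|v|=1$. Suppose that
$\Gamma_j\in S(w_j,v_j)$, $w_j\to w\in W$, $|v_j|=1$, and
$|\Gamma_j|\to\infty$. Divide eq.(\ref{eq:S}) by $|\Gamma_j|$ and pass to a
subsequence. We obtain a unit vector $\Gamma$ with
$\Gamma\cdot\nabla\ell(x,w)\le0$ for all $x$, which is impossible.

\end{document}
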